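# How Much Can a Set Representation Memorize? Sharp Limits for Set-to-Member Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross loss of Set-SimCLR matches the representation of a set of $k$ views with that of a single view. Since this view belongs to the set, the loss can fall even when the views have nothing in common: the set vector only has to remember its members. We ask how many members it can remember. Suppose that a set is scored against $M$ instances, or an instance against $M$ sets, in dimension $d$ and at a temperature just below $M^{-2/n}$, where $n$ is a positive integer. We prove that as $M\to\infty$, the optimum over all encoders is exactly $\min\{k,\lfloor d/(n+1)\rfloor\}$. An interpolating set encoder attains this value. The converse needs no smoothness and rests on a bound for polytopes in which many $k$-subsets are faces with a margin. As a corollary, the best margin for retrieving most $k$-subsets of $N$ documents is $N^{-2k/(d-k)}$, up to logarithms, whenever $d\ge 2k$ is a multiple of $k$. This exponent is more than twice that of the packing bound. Finally, we show that the same-type negatives of SimCLR raise the dimension needed for memorization to order $k\log M$, up to a factor $\log k$.

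## 1 Introduction

Contrastive learning pulls together two views of an image and pushes apart views of different images (Chen et al., 2020). The two views are drawn independently given the image, so a loss below chance shows that the encoder has found something they share.

Set-SimCLR (Lee et al., 2023) extends this scheme to sets. It encodes $k=V/2$ views $\mathbf h_{m,1},\dots,\mathbf h_{m,k}$ into a vector $\mathbf s_{m,1}$. The cross loss in its Eq. 3 then uses $(\mathbf s_{m,1},\mathbf h_{m,2})$ as a positive pair. For $k\ge2$, including the value $k=4$ used in that paper, the positive instance is one of the inputs of the set encoder. The same overlap occurs at meta-test, where the rows of the initial classifier $W_0$ are computed from the support set on which its training loss is measured.

In both places, a small loss may reflect memorization alone. How small can the loss be on pure noise? If all set encoders are allowed, the only restrictions are the dimension and the temperature. We determine how these trade off against the set size and the batch size.

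Our contributions are the following.

- We find the exact asymptotic number of members that can be memorized. At temperature just below $M^{-2/n}$, each member costs $n+1$ dimensions.
- We prove a bound on the number of vertices of a polytope that has many faces with a margin. It gives the sharp margin exponent for average-case top-$k$ retrieval when $k$ divides $d$, and it improves the packing bound for worst-case retrieval.
- For the cross loss with the full SimCLR denominator, we show that the least dimension allowing memorization lies between $ck\log M/\log k$ and $Ck\log M$.

## 2 Related Work

**Embedding Dimension for Retrieval** Weller et al. (2025) ask which dimension allows inner products to retrieve every $k$-subset of $N$ documents. Without a margin, dimension $2k$ suffices because cyclic polytopes are neighborly (Gale, 1963; see also Wang et al., 2026). The closest work to ours is Bangachev et al. (2026). They study the best margin as a function of dimension and identify $k\log(N/k)$ as the order of dimension needed for the optimal margin. For fixed $d$ and $k\ge2$, the upper bounds on the margin that we know of come from packing the query vectors, and have exponent about $k/d$. We obtain $2k/(d-k)$. Arvanitakis et al. (2026) prove dimension barriers for the different problem of satisfying triplet constraints.

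**Neighborly Embeddings** Kalai & Wigderson (2008) study Perles' question of embedding a manifold so that every $k$ points lie on a supporting hyperplane. Leroux & Rademacher (2022) relax this to generic $k$-tuples. These questions involve no margin. Our construction is a generically neighborly embedding with quadratic contact in every direction, and our converse covers arbitrary distributions.

**Convex Geometry** We borrow three classical tools. These are the Upper Bound Theorem (McMullen, 1970), random sampling to turn shallow halfspaces into faces (Clarkson & Shor, 1989), and adding a normal vector to a boundary point to turn a margin $\gamma$ into a distance $\sqrt\gamma$ (Minty, 1962; Dudley, 1974; Bronshtein & Ivanov, 1975). The last already gives our exponent for $k=1$. For larger $k$ we let an entire face contribute volume, and the main new step handles faces that are very thin.

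## 3 Method

We first state the problem. We then describe a set encoder that memorizes and show that it is optimal.

### 3.1 Problem Statement

We remove all signal from the data. A batch consists of $M\ge2$ sets of $k$ views, and all $Mk$ views are independent draws from one nonatomic distribution on a standard Borel space $\mathcal X$.

Let $\mathbb B^d$ be the closed Euclidean unit ball. An instance encoder is any measurable $f:\mathcal X\to\mathbb B^d$. A set encoder is any measurable, permutation-invariant $\varphi:\mathcal X^k\to\mathbb B^d$. Projection heads are absorbed into these maps. Let $s_m$ represent the $m$-th set and let $z_m$ represent its first member. For a temperature $\tau\in(0,1]$, define

$$
\ell^{\rm set}=-\log\frac{e^{\langle s_1,z_1\rangle/\tau}}{\sum_{m=1}^M e^{\langle s_1,z_m\rangle/\tau}},
\qquad
\ell^{\rm ins}=-\log\frac{e^{\langle s_1,z_1\rangle/\tau}}{\sum_{m=1}^M e^{\langle s_m,z_1\rangle/\tau}}. \tag{1}
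$$

These are the two halves of the cross loss, with negatives of the anchor's own type removed. We restore those negatives in Section 4.2.

The quantity $\mathbb E\ell^{\rm ins}$ is also the expected support loss of the classifier $W_0=[s_1\cdots s_M]^\top/\tau$ on an $M$-way $k$-shot task with random labels. The expected query loss on such a task is at least $\log M$.

Below, $\ell$ denotes either loss. We call $k\,\mathbb Ee^{-\ell}$ the **number of memorized members**. It is the softmax probability of the correct match, summed over the members of a set and averaged over batches.

Our converses apply directly to cosine similarity. Our construction can be given unit norms by adding two padding coordinates.

### 3.2 An Interpolating Set Encoder

Fix integers $n\ge1$ and $1\le j\le k$ with $j(n+1)\le d$. Map each view to a uniform point $(t,y)\in[0,1]\times[0,1]^{n-1}$ and an independent uniform key. This is possible because the views are nonatomic.

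**Set Representation** Select the $j$ members with the smallest keys, and write their points as $(t_i,y_i)$. Let $P$ be the vector-valued polynomial of degree less than $j$ with $P(t_i)=y_i$. Put

$$
F(t,y)=\prod_{i=1}^j(t-t_i)^2+\|y-P(t)\|^2,\qquad \bar F=\int_{[0,1]^n}F. \tag{2}
$$

This function is nonnegative and vanishes exactly at the selected points. For every set, it lies in the span $\mathcal V$ of

$$
1,\ t,\ \dots,\ t^{2j-1},\qquad t^{2j}+\|y\|^2,\qquad t^ay_b\quad(0\le a<j,\ 1\le b<n).
$$

The mean-zero functions in $\mathcal V$ form a space of dimension $j(n+1)$. Let $\psi$ be the vector of an $L^2$-orthonormal basis of this space, and let $R=\sup\|\psi\|$. Then

$$
F/\bar F=1-\langle\theta,\psi\rangle,\qquad \theta=-\int (F/\bar F)\,\psi,\qquad \|\theta\|\le R.
$$

**Calibration** A set with two nearly equal $t_i$ gives high scores to many nonmembers, so we shrink its vector slightly. Let $\Delta$ be the smallest gap between the $t_i$, with $\Delta=1$ if $j=1$. Define

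$$
\kappa=\Delta^{-(j-1)(n+1)},\quad \epsilon=\min\{\tfrac12,R^2\tau\log\kappa\},\quad f=\psi/R,\quad \varphi=(1-\epsilon)\theta/R. \tag{3}
$$

Unused coordinates are zero, and $\varphi=0$ on the null event of ties.

### 3.3 Theoretical Analysis

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $k$, unless stated otherwise.

**Theorem 1.** *Fix positive integers $d,k,n$. Let $M\to\infty$ with $M\tau^{n/2}\to0$. If $n\ge2$, assume also that $\tau=M^{-2/n+o(1)}$. Then, for either loss,*

$$
\sup_{f,\varphi}\ k\,\mathbb Ee^{-\ell}\ \longrightarrow\ \min\Big\{k,\Big\lfloor\frac d{n+1}\Big\rfloor\Big\}. \tag{4}
$$

*If $d\ge k(n+1)$, then $\inf_{f,\varphi}\mathbb E\ell\to0$. Otherwise $\inf_{f,\varphi}\mathbb E\ell\ge c\log M$ for all large $M$.*

The case $n=1$ allows arbitrarily low temperatures. Thus the cost of a member never falls below two dimensions.

Theorem 1 follows from bounds that hold for all $M$ and $\tau$. Define

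$$
K_j(\tau)=\begin{cases}\tau^{-(d-j)/(2j)}\,\big(\log(e/\tau)\big)^{2^{j+1}}&\text{if }2j\le d,\\[2pt] 1&\text{if }2j>d.\end{cases}
$$

**Theorem 2.** *The following hold for either loss.*

*(a) For all encoders and every $j\le k$,*

$$
k\,\mathbb Ee^{-\ell}\le j-1+C\Big(\frac{K_j(\tau)}M\Big)^{c},
\qquad
\mathbb E\ell\ge\frac1k\sum_{i=1}^k\Big(\log\frac M{K_i(\tau)}\Big)_+-C.
$$

*(b) For the encoders of Section 3.2,*

$$
\mathbb E[\ell\mid\text{the positive member is selected}]\le\min\big\{\log(1+M\tau^{n/2})+C,\ \ C(M\tau^{n/2})^c\big\}.
$$

In particular, when $d\ge2k$ is a multiple of $k$, the loss changes from vanishing to diverging at $\tau=M^{-2k/(d-k)}$, up to logarithmic factors.

Part (a) comes from a statement about finite configurations. Given $v_1,\dots,v_N\in\mathbb B^{d+1}$, call $T\subset[N]$ a **$\gamma$-face** if both of the following hold.

1. Some $w_T\in\mathbb B^{d+1}$ has $\langle w_T,v_i\rangle=0$ for $i\in T$ and $\langle w_T,v_i\rangle\le-\gamma$ for $i\notin T$.
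2. Each $v_i$ with $i\in T$ is at distance at least $\gamma$ from the span of the other vectors in $T$.

**Theorem 3.** *Let $1\le j\le k$, $N>j$ and $\gamma,\rho\in(0,1]$. If at least $\rho\binom Nj$ of the $j$-subsets are $\gamma$-faces, then*

$$
N\le C\rho^{-2^j}K_j(\gamma).
$$

The exponent has a simple origin. A face and its normal sweep out a $(j+1)$-dimensional set in $\mathbb R^{d+1}$, and the sets of different faces are at least $\sqrt\gamma$ apart. This leaves room for about $\gamma^{-(d-j)/2}$ faces, unless they are thin. When a fixed fraction of all subsets are faces, many of them are thin in the same way, and their thinness cancels from the volume comparison.

The proofs are in Appendices A–D.

## 4 Comparison and Analysis

### 4.1 Comparison to Retrieval Bounds

Given documents $z_1,\dots,z_N\in\mathbb B^d$, say that $T\subset[N]$ is retrieved with margin $\gamma$ if some $s\in\mathbb B^d$ satisfies

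$$
\min_{i\in T}\langle s,z_i\rangle-\max_{i\notin T}\langle s,z_i\rangle\ge\gamma.
$$

Let $\gamma_\rho(N)$ be the supremum of the margins with which some choice of documents retrieves at least a fraction $\rho$ of the $k$-subsets.

**Corollary 4.** *Fix $d\ge2k$ and $\rho\in(0,1]$, and let the constants also depend on $\rho$. For large $N$,*

$$
\gamma_\rho(N)\le CN^{-2k/(d-k)}\log^CN.
$$

*If $k$ divides $d$ and $\rho<1$, then also $\gamma_\rho(N)\ge cN^{-2k/(d-k)}$.*

The packing argument observes that queries for different subsets are $\gamma$ apart. This gives exponent $k/d$, or $k/(d-1)$ after normalizing the queries. Corollary 4 more than doubles it, including in the worst case $\rho=1$. For example, when $d=2k$ and $k$ is large, the exponent rises from about $1/2$ to $2$.

### 4.2 Comparison to the Full SimCLR Denominator

Now let all representations have unit norm. Let $\mathcal L^{\rm cross}$ be the expected cross loss of Lee et al. (2023) on our noise data. It averages the two losses in Eq. 1, but each anchor is contrasted with all $2M-2$ other sets and instances. Extra negatives only increase the loss, so Theorem 2(a) still applies. In fact they rule out a vanishing loss in any fixed dimension.

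**Theorem 5.** *Let $k\ge2$ and $M\ge(4k)^4$. If $\mathcal L^{\rm cross}\le1/(12\sqrt k)$ for some encoders and temperature, then*

$$
d\ge\frac{k\log M}{160\log k}.
$$

*Conversely, if $d\ge100k\log M$, then normalized mean pooling, with a suitable instance encoder and temperature, achieves $\mathcal L^{\rm cross}\le C/M$ for an absolute constant $C$.*

The proof is in Appendix E. The second half is the classical superposition memory (Plate, 1995). The first half shows that no set encoder improves on its dimension by more than a factor of order $\log k$.

### 4.3 Limitations

Suppose that $\tau=M^{-\beta}$ with $2/(n+1)<\beta<2/n$. Theorem 2 then places the asymptotic number of memorized members between $\lfloor d/(n+2)\rfloor$ and $\lfloor d/(1+2/\beta)\rfloor$, each capped at $k$. We do not determine it when these differ.

We also leave open the logarithmic factors in Corollary 4 and Theorem 5, and the exact exponent for $\rho=1$. Our constants are not optimized, and we make no claim about how much a particular trained network memorizes.

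## 5 Conclusion

Matching a set with one of its own members can be solved by memorization, and we have determined its cost. With only opposite-type negatives, each member takes exactly $n+1$ dimensions at temperature just below $M^{-2/n}$. With the full SimCLR denominator, each takes order $\log M$ dimensions, up to a factor $\log k$. Above the respective thresholds, a small support loss for $W_0$ or a small cross loss is compatible with data that contain no signal. Taking the positive instance from the other half of the views removes this possibility for the cross loss.

## Reproducibility Statement

All results are theoretical. The encoders are specified in Section 3.2 and Appendix E, and the appendices contain all proofs.

## A Proof of Theorem 3

### A.1 The case $2j>d$

If no two of the given faces are disjoint, they all meet a fixed one, so there are at most $jN^{j-1}$ of them.

Otherwise take disjoint faces $T,T'$. The vector $w=w_T+w_{T'}$ has negative inner product with every $v_i$. Rescale each $v_i$ by a positive factor so that it lies in the $d$-dimensional affine space $\langle w,v\rangle=-1$. Distinct $\gamma$-faces give distinct faces of the convex hull of these points.

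By the Upper Bound Theorem, a polytope of dimension at most $d$ with at most $N$ vertices has at most $CN^{\lfloor d/2\rfloor}$ faces. Since $\lfloor d/2\rfloor\le j-1$, both cases give $\rho\binom Nj\le CN^{j-1}$. Hence $N\le C/\rho$.

### A.2 The case $2j\le d$

Since $N>j$, each $w_T$ is nonzero. Rescale it to unit length, which preserves condition 1. We regard faces as ordered tuples in $[N]^j$, where they have density at least $\rho\,j!/j^j$.

**Step 1: Faces of similar shape.** Let $h_i(T)$, the $i$-th *height* of $T$, be the distance from its $i$-th vector to the span of the others. Let $V(T)$ be the $j$-dimensional volume of the parallelepiped spanned by $T$. By condition 2, $h_i(T)\in[\gamma,1]$ and $V(T)\in[\gamma^j,1]$.

Dyadic pigeonholing gives numbers $H_1,\dots,H_j\le1$ and $V_0$, and a family of faces $\mathcal F\subset[N]^j$ of density

$$
\sigma\ge c\rho/\log^{j+1}(e/\gamma),
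$$

such that $H_i\le h_i(T)\le2H_i$ and $V_0\le V(T)\le2V_0$ for all $T\in\mathcal F$.

Divide the $i$-th vector of every tuple by $H_i$. Each rescaled tuple in $\mathcal F$ has all heights in $[1,2]$ and volume in $[V_1,2V_1]$, where $V_1=V_0/\prod_iH_i$.

**Step 2: A common container.** Draw $T^0,T^1$ independently and uniformly from $[N]^j$. Consider the $2^j$ tuples that take each coordinate from either $T^0$ or $T^1$. By $j$ applications of Cauchy–Schwarz (the box inequality), they all lie in $\mathcal F$ with probability at least $\sigma^{2^j}$.

We can therefore fix $T^0\in\mathcal F$ and $\mathcal G\subset\mathcal F$ with

$$
|\mathcal G|\ge\sigma^{2^j}N^j \tag{5}
$$

and the following property. For every $T\in\mathcal G$ and every $i$, replacing the $i$-th entry of $T^0$ by that of $T$ gives a tuple in $\mathcal F$.

Let $a_1,\dots,a_j$ be the rescaled vectors of $T^0$, and let $E$ be their span. Put

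$$
\Pi=\Big\{\sum_l\alpha_la_l:|\alpha_l|\le1\Big\},\qquad \Omega=\Pi+\mathbb B^{d+1}.
$$

All heights are at least 1, so $|\alpha_i|\le\|\sum_l\alpha_la_l\|$ for every $i$. Thus $\Pi$ contains the unit ball of $E$, and $\Omega\subset2\Pi+(\mathbb B^{d+1}\cap E^\perp)$. Consequently

$$
\operatorname{vol}(\Omega)\le CV_1. \tag{6}
$$

Now let $b_1,\dots,b_j$ be the rescaled vectors of some $T\in\mathcal G$. The tuple obtained by replacing $a_i$ with $b_i$ has $i$-th height at most 2. Hence

$$
b_i=\sum_{l\ne i}\alpha_la_l+\xi,\qquad\|\xi\|\le2.
$$

If $\alpha_l\ne0$, solving for $a_l$ shows that the $l$-th height of this same tuple is at most $2/|\alpha_l|$. That height is at least 1, so $|\alpha_l|\le2$. We conclude that $b_i\in2\Omega$ for every $i$.

**Step 3: Packing.** For $T\in\mathcal G$, define

$$
Y_T=\Big\{\lambda_0w_T+\sum_{i=1}^j\lambda_ib_i:\ \lambda_0,\dots,\lambda_j\in[1,2]\Big\}\subset(4j+2)\Omega.
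$$

The unit vector $w_T$ is orthogonal to every $b_i$. So $Y_T$ has $(j+1)$-dimensional volume at least $V_1$.

Suppose that $T,T'\in\mathcal G$ have different underlying sets. Write points of $Y_T$ and $Y_{T'}$ as $w+u$ and $w'+u'$, where $w,w'$ are the normal components. Then $\langle w,u\rangle=\langle w',u'\rangle=0$.

Every vector of $T'$ has nonpositive inner product with $w_T$, and at least one has inner product at most $-\gamma$. All weights $\lambda_i/H_i$ are at least 1, so $\langle w,u'\rangle\le-\gamma$. Likewise $\langle w',u\rangle\le-\gamma$. Therefore

$$
\|(w+u)-(w'+u')\|^2\ge4\langle w-w',u-u'\rangle\ge8\gamma.
$$

Hence the $\sqrt\gamma$-neighborhoods of $Y_T$ and $Y_{T'}$ are disjoint. Each has volume at least $cV_1\gamma^{(d-j)/2}$ and lies in $(4j+3)\Omega$. Comparing with Eq. 6, the factor $V_1$ cancels:

$$
|\mathcal G|/j!\le C\gamma^{-(d-j)/2}.
$$

By Eq. 5, $N^j\le C\sigma^{-2^j}\gamma^{-(d-j)/2}$. Taking $j$-th roots and using $(j+1)/j\le2$ completes the proof. □

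## B Proof of Theorem 2(a)

### B.1 From small caps to faces

Let $\mu$ be a probability measure on $\mathbb B^{d+1}$. Call $w\in\mathbb B^{d+1}$ *$(\gamma,\delta)$-light* if

$$
\mu\{v:\langle w,v\rangle>-\gamma\}\le\delta.
$$

A tuple is *captured* if some light $w$ has inner product at least $\gamma$ with each of its vectors. The light vectors form a compact set, so such a witness can be chosen as a measurable function of the tuple.

**Lemma 6.** *For $j\le k$ and $\gamma\le1$, the probability $p$ that $j$ independent draws from $\mu$ are captured is at most $C(\delta K_j(\gamma))^c$.*

*Proof.* Assume $p>0$ and put $N=\lfloor p/(2^{j+1}\delta)\rfloor$. If $N\le j$, then $p\le C\delta$ and we are done. Otherwise draw $v_1,\dots,v_N$ independently from $\mu$.

For every captured index set $I$ of size at most $j$, including $I=\emptyset$, choose a witness $w_I$ that depends only on $(v_i)_{i\in I}$. For $l\notin I$, the probability that $I$ is captured and $\langle w_I,v_l\rangle>-\gamma$ is at most $\delta$.

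Fix a $j$-set $T$. Subsets of a captured set are captured. So with probability at least $p-2^jN\delta\ge p/2$, every $I\subset T$ satisfies

$$
\langle w_I,v_l\rangle\ge\gamma\quad(l\in I),\qquad\langle w_I,v_l\rangle\le-\gamma\quad(l\notin I). \tag{7}
$$

On this event, the convex hull of the vectors $(\langle w_I,v_i\rangle)_{i\in T}$ contains the cube $[-\gamma,\gamma]^T$. To see this, take $\alpha\in\mathbb R^T$ and $I=\{i:\alpha_i>0\}$. Then $\sum_i\alpha_i\langle w_I,v_i\rangle\ge\gamma\|\alpha\|_1$, and the right side is the support function of the cube.

Thus one convex combination of the $w_I$ vanishes on $T$. By Eq. 7 it is at most $-\gamma$ off $T$, which is condition 1. For each $i\in T$, another combination equals $\gamma$ at $v_i$ and vanishes on the rest of $T$, which gives condition 2.

Hence some realization has at least $(p/2)\binom Nj$ $\gamma$-faces. Theorem 3 gives $p/\delta\le Cp^{-2^j}K_j(\gamma)$, and the claim follows. □

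### B.2 From losses to small caps

Condition on the first set. Write $s$ for its representation and $z^1,\dots,z^k$ for those of its members. Let $z',s'$ be an independent instance and set representation. Define

$$
q_i=\begin{cases}\Pr_{z'}[\langle s,z'\rangle\ge\langle s,z^i\rangle-\tau]&\text{for }\ell^{\rm set},\\ \Pr_{s'}[\langle s',z^i\rangle\ge\langle s,z^i\rangle-\tau]&\text{for }\ell^{\rm ins}.\end{cases}
$$

Let $q_{(1)}\le\dots\le q_{(k)}$ be their order statistics. We claim that

$$
\Pr[q_{(j)}\le\delta]\le C(\delta K_j(\tau))^c\qquad\text{for all }\delta>0. \tag{8}
$$

We may assume $\delta K_j(\tau)<1$. Take $\gamma=\tau/8$, so that $K_j(\gamma)\le CK_j(\tau)$.

**Set anchor.** Lift each $z$ to $v(z)=(z,1)/2$, and let $\mu$ be the law of $v(z)$. Suppose that $j$ members have $q_i\le\delta$, and let $h$ be their lowest score. Then $w=(s,\tau/2-h)/2$ is $(\gamma,\delta)$-light and captures them. Lemma 6 and a union bound over $j$-subsets of the members give Eq. 8.

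**Instance anchor.** Define

$$
h(z)=\min\{h:\Pr[\langle s',z\rangle>h]\le\delta\}\in[-1,1].
$$

Lift $z$ to $v(z)=(z,h(z)+\tau/2)/2$, and put $w=(s,-1)/2$. If $q_i\le\delta$, then $h(z^i)\le\langle s,z^i\rangle-\tau$, so $\langle w,v(z^i)\rangle\ge\gamma$.

Moreover, $\langle w,v(z')\rangle>-\gamma$ exactly when $\langle s,z'\rangle>h(z')$. This event has probability at most $\delta$ over the independent pair $(s,z')$. By Markov's inequality, $w$ is $(\gamma,\delta/\eta)$-light except with probability $\eta$. Lemma 6 now yields

$$
\Pr[q_{(j)}\le\delta]\le\eta+C(\delta K_j(\tau)/\eta)^c.
$$

Taking $\eta=\sqrt{\delta K_j(\tau)}$ proves Eq. 8.

**The two bounds.** Let $\ell_i$ be the loss when member $i$ is the positive. By permutation invariance, every $\ell_i$ has the law of $\ell$.

Given the first set, the number $B$ of negatives scoring at least the positive score minus $\tau$ is binomial with parameters $M-1$ and $q_i$. We have $e^{-\ell_i}\le e/(1+B)$ and $\mathbb E[(1+B)^{-1}]\le1/(Mq_i)$. Together with Jensen's inequality, this gives the conditional bounds

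$$
\mathbb Ee^{-\ell_i}\le\min\{1,e/(Mq_i)\},\qquad\mathbb E\ell_i\ge(\log(Mq_i)-1)_+.
$$

Summing the first bound over $i$ and averaging,

$$
k\,\mathbb Ee^{-\ell}\le j-1+k\Pr[q_{(j)}\le\delta]+ek/(M\delta).
$$

The choice $\delta=(MK_j(\tau))^{-1/2}$ proves the first inequality of the theorem.

Integrating Eq. 8 gives $\mathbb E\log q_{(i)}\ge-\log K_i(\tau)-C$ for every $i$. Sum the second bound over the order statistics and use the convexity of $x\mapsto x_+$. This proves the second inequality. □

## C Proof of Theorem 2(b)

Subtracting a constant from all logits does not change the losses. By Eq. 3, we may use the logits

$$
U=\frac{\langle\varphi,f\rangle-R^{-2}}\tau=-\frac{\epsilon+(1-\epsilon)F/\bar F}{R^2\tau}.
$$

At a selected member $F=0$, so $U\ge-\log\kappa$.

The Lagrange basis polynomials are bounded by $\Delta^{-(j-1)}$ on $[0,1]$. Hence $\bar F\le C\Delta^{-2(j-1)}$. Also,

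$$
\prod_i|t-t_i|\ge(\Delta/2)^{j-1}\min_i|t-t_i|.
$$

Gaussian integration, first in $y$ and then in $t$, gives

$$
\int_{[0,1]^n}e^{-F/(2\bar FR^2\tau)}\le j\,(2/\Delta)^{j-1}(2\pi\bar FR^2\tau)^{n/2}\le C\kappa\tau^{n/2}.
$$

If $\epsilon<1/2$, the factor $e^{-\epsilon/(R^2\tau)}$ equals $1/\kappa$ and cancels $\kappa$. If $\epsilon=1/2$, then $e^U\le e^{-1/(2R^2\tau)}\le C\tau^{n/2}$. In both cases $\int e^U\le C\tau^{n/2}$.

Condition on the positive being selected. This event depends only on the keys, so it does not change the law of the points $(t,y)$. Let $S$ be the sum of $e^U$ over the $M-1$ negative pairs. For either anchor, each such pair consists of a set and an independent uniform point. Therefore

$$
\mathbb ES\le CM\tau^{n/2},\qquad\ell\le\log(1+\kappa S),
$$

where $\kappa$ belongs to the first set.

Since $\Pr[\Delta\le u]\le j^2u$, we have $\mathbb E\kappa^{2a}\le C$ for $a=1/(4d)$. Using $\kappa\ge1$ and Jensen's inequality,

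$$
\mathbb E\ell\le\mathbb E\log\kappa+\log(1+\mathbb ES)\le\log(1+M\tau^{n/2})+C.
$$

Using instead $\log(1+x)\le x^a/a$, Cauchy–Schwarz and Jensen's inequality,

$$
\mathbb E\ell\le a^{-1}(\mathbb E\kappa^{2a})^{1/2}(\mathbb ES)^a\le C(M\tau^{n/2})^a.\qquad\square
$$

## D Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* Let $J$ be the right side of Eq. 4. If $J\ge1$, use the encoders of Section 3.2 with $j=J$. The positive is selected with probability $J/k$, and on that event its expected loss tends to zero. Hence $\liminf\sup_{f,\varphi} k\,\mathbb Ee^{-\ell}\ge J$, which is trivial if $J=0$. If $J=k$, this proves both claims.

If $J<k$, put $j=J+1$, so that $d<j(n+1)$. If $2j>d$, which always holds when $n=1$, then $K_j(\tau)=1$. Otherwise $n\ge2$ and

$$
K_j(\tau)=M^{(d-j)/(jn)+o(1)},\qquad\frac{d-j}{jn}\le\frac{d-j}{d-j+1}<1.
$$

In both cases, Theorem 2(a) gives $k\,\mathbb Ee^{-\ell}\le J+o(1)$ and $\mathbb E\ell\ge c\log M$, uniformly over encoders. □

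*Proof of Corollary 4.* Suppose that a fraction $\rho$ of the $k$-subsets are retrieved with margin $\tau\le1$. Let $\mu$ be uniform on the lifted documents $(z_i,1)/2$. As in Appendix B.2, each retrieved subset is captured with $\gamma=\tau/8$ and $\delta=k/N$.

Thus $k$ independent draws are captured with probability at least $\rho\,k!/k^k$, and Lemma 6 gives $N\le CK_k(\tau)$. If $\tau\le N^{-2k/(d-k)}$, the upper bound already holds. Otherwise $\log(e/\tau)\le C\log N$, and rearranging proves it. In particular, margins of 1 or more do not occur for large $N$.

For the lower bound, take $j=k$ and $n=d/k-1$ in Section 3.2, and encode $N$ independent views. A fixed $k$-subset is retrieved with margin $\tau$ unless some other document has $U\ge-\log\kappa-1$. By Appendix C and Markov's inequality, this has probability at most

$$
\mathbb E\min\{1,C\kappa N\tau^{n/2}\}.
$$

By dominated convergence, this is at most $1-\rho$ when $N\tau^{n/2}$ is a sufficiently small constant. Some realization therefore retrieves at least a fraction $\rho$ of the subsets with margin $cN^{-2/n}$. □

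## E Proof of Theorem 5

Say that an anchor *succeeds* if its positive is strictly closer to it than every negative of the anchor's own type. A failed anchor has loss at least $\log2$. So if $\mathcal L^{\rm cross}\le1/(12\sqrt k)$, the failure probabilities of the two anchors sum to at most $1/(4\sqrt k)$.

### E.1 Necessity for $k\ge100$

Put $\eta=2/\sqrt k\le1/5$. Let $A$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\eta$.

**A standard bound on $A$.** Let $G$ be the inner product of two independent uniform picks from such a family, and let $r=\lceil20\eta^2d\rceil$. The odd moments of $G$ are nonnegative, since they are squared norms of averaged tensor powers. The inequality of Welch (1974) states that $\mathbb EG^{2r}\ge\binom{d+r-1}r^{-1}$. Hence

$$
\mathbb EG^{2r}\ge\Big(\frac r{e(d+r)}\Big)^r\ge(4\eta^2)^r\ge4\eta^{2r}.
$$

The polynomial $x^{2r}(x+\eta)$ is at most $2\eta^{2r+1}$ on $[-1,\eta]$ and at most 2 at $x=1$. Taking expectations gives $4\eta^{2r+1}\le2\eta^{2r+1}+2/A$. Therefore

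$$
A\le\eta^{-(2r+1)}\le k^{80d/k+3/2}. \tag{9}
$$

**Choosing a center.** Let $o$ minimize $\mathbb E\|z_1-o\|$. For $x\ne o$, put $u(x)=(x-o)/\|x-o\|$. The optimality condition lets us choose $u(o)\in\mathbb B^d$ so that $\mathbb Eu(z_1)=0$. Averaging over the $k$ independent members of the first set gives

$$
\mathbb E\langle u(z_1),u(s_1)\rangle\le\mathbb E\Big\|\frac1k\sum_iu(z^i)\Big\|\le k^{-1/2}. \tag{10}
$$

**Isolated points.** In a list $x_1,\dots,x_M$, call index $m$ *isolated* if

$$
\|x_m-x_l\|^2>2(1-\eta)\|x_m-o\|^2\qquad\text{for all }l\ne m.
$$

Consider two points at distances $a\ge b>0$ from $o$ whose directions have inner product at least $\eta$. Their squared distance is at most $a^2+b^2-2\eta ab$. By convexity in $b$, this is at most $2(1-\eta)a^2$, so they cannot both be isolated. At most one isolated point equals $o$. Hence at most $A+1$ indices are isolated.

Suppose that both anchors succeed, and that index 1 is isolated in neither $(z_m)$ nor $(s_m)$. With $a=\|z_1-o\|$ and $b=\|s_1-o\|$, we get

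$$
\|z_1-s_1\|^2<2(1-\eta)\min\{a^2,b^2\}\le2(1-\eta)ab.
$$

This forces $a,b>0$ and $\langle u(z_1),u(s_1)\rangle>\eta$.

By exchangeability, the complementary event has probability $p\le1/(4\sqrt k)+2(A+1)/M$. On the other hand, Eq. 10 gives $\eta-2p\le k^{-1/2}$, so $p\ge1/(2\sqrt k)$. Combining these with Eq. 9,

$$
M\le8\sqrt k\,(A+1)\le16k^{80d/k+2}.
$$

Since $16k^2\le\sqrt M$, we obtain $d\ge k\log M/(160\log k)$.

### E.2 Necessity for $2\le k<100$

We use the sphere-of-influence bound (Guibas et al., 1994). Suppose that $N$ points have radii $r_a>0$ with $\|a-b\|\ge\max\{r_a,r_b\}$ for all distinct $a,b$. Then at most $5^dN$ pairs satisfy $\|a-b\|\le r_a+r_b$.

For completeness, here is its proof. Place a point of smallest radius at the origin and scale that radius to 1. Its neighbors, meaning the points that form such a pair with it, satisfy $\|a-b\|\ge\max\{1,\|a\|-1,\|b\|-1\}$. By the triangle inequality, their radial projections onto $2\mathbb B^d$ remain 1-separated. There are therefore at most $5^d$ neighbors. Delete the point and repeat.

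Now consider two members $z^1,z^2$ of the first set and the $M-1$ instance negatives. These are $N=M+1$ independent, identically distributed points. Give each point its nearest-neighbor distance as radius.

Both members succeed as anchors with probability at least $1/2$. In that event, one of two things happens.

- They coincide with each other and with no other point. At most $N/2$ pairs have this property.
- Both radii are positive and $\|z^1-z^2\|\le r_{z^1}+r_{z^2}$. This is immediate if one is a nearest neighbor of the other. Otherwise it follows from the triangle inequality through $s_1$.

Exchangeability gives $1/2\le2(5^d+1)/M$. Since $M\ge4096$, it follows that $5^d\ge\sqrt M$. This implies the claimed bound for $2\le k<100$.

### E.3 Sufficiency

Let $f$ send a view to a uniform unit vector, and let $\varphi$ be the normalized sum. For a uniform unit vector $z$ and a fixed unit vector $u$, the standard cap bound is $\Pr[\langle u,z\rangle\ge t]\le e^{-dt^2/2}$. With $t=1/(4\sqrt k)$ and $d\ge100k\log M$, this is at most $M^{-3}$.

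Order the first set so that the positive comes last, and let $S_i$ be its partial sums. Outside an event of probability $6M^{-2}$, all $4(M-1)$ negative similarities are at most $t$, and $|\langle z^i,S_{i-1}\rangle|\le t\|S_{i-1}\|$ for every $i$.

Induction then gives $\|S_i\|^2\le2i$. So the positive similarity is at least

$$
\frac{1-t\sqrt{2k}}{\sqrt{2k}}\ge t+\frac1{5\sqrt k}.
$$

At $\tau=1/(10\sqrt k\log M)$, the loss is then at most $2/M$. On the exceptional event it is at most $\log(2M)+2/\tau$. Since $M\ge k$, the expected loss is at most $C/M$ for an absolute constant $C$. □
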